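# Protecting Information Rents at Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a fixed private valuation delegates repeated purchases to a learning algorithm, and the principal may be stationary or adaptive. Okumura (2025) constructs an algorithm that secures every type his static screening rent against an adaptive principal. Against a stationary principal, its cumulative regret is of order at least $\sqrt T$ whenever some action is suboptimal. We improve both the regret and the rent, and prove matching limits. Any consistent algorithm can be made rent-protecting at the cost of a factor $1+o(1)$ in regret and an additive term $h_T$, for any $h_T$ growing faster than $\log T$. The additive term falls to $O(\log T)$ outside an explicit set of *critical* policies. At every critical policy, logarithmic regret is impossible for a rate-optimal algorithm that protects rents. Moreover, if the principal optimizes within a prescribed vanishing tolerance, our algorithm yields efficient trade and gives the agent the entire surplus net of the optimal static revenue. No consistent algorithm gives him more ex ante, even with knowledge of the prior.

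## 1 Introduction

A firm that buys through an automated bidder needs the software to find profitable bids quickly. It also needs the software to withhold its willingness to pay from a platform that can revise its terms. These needs conflict, because a fast learner soon acts on the firm's valuation and thereby discloses it.

Okumura (2025) shows that they can be reconciled in the long run. His algorithm G-SE has worst-case cumulative regret $O(\sqrt{T\log T})$ against stationary policies. It also satisfies *no dynamic rent extraction*: an adaptive, revenue-maximizing principal leaves each type at least the rent he earns under static screening. However, G-SE starts by trying every action $\lceil\sqrt T\rceil$ times. Its regret is thus of order at least $\sqrt T$ on fixed policies where ordinary bandit algorithms lose $O(\log T)$. Its guarantee also gives nothing to the types that the static monopoly price excludes. How much regret does protection require, and how much rent can it deliver?

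This paper answers both questions. Our main result, Theorem 2, turns any consistent algorithm into one that satisfies no dynamic rent extraction. It strengthens Okumura's Theorem 2 in three ways.

1. **Regret at a fixed policy.** With a standard base algorithm, regret is $O(\log T)$ at every policy outside an explicit critical set. On that set it exceeds $\log T$ by an arbitrarily slowly growing factor. Theorem 1 shows that a growing factor is necessary at each critical policy.
2. **Worst-case regret.** With a minimax base algorithm, worst-case regret is within an additive $\log T\log\log T$ of the unconstrained minimax value. Protection therefore leaves even the leading constant unchanged.
3. **Rents.** Suppose the principal's optimization error vanishes at a rate fixed in advance, however slow. Then the types excluded by the monopoly price receive the good at a vanishing price, and all other types keep their static rents. Theorem 3 shows that these rents are maximal.

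The construction keeps the types pooled only as long as they need to be. From the confidence set for the principal's terms, it computes a payment cap and a payoff floor for each type. Pooling ends once these bounds are no more attractive to the principal than a random posted price. The base algorithm then runs, subject only to the cap and the floor. Separately, the principal may ask at the outset for a contract under which the excluded types identify themselves and pay a token price.

**Related literature.** The closest work is Okumura (2025). From it we take the model, the protection criterion, the use of a type-independent opening backed by a threat of exit, and the revenue bounds in Lemma 1. Our accounting by fractions of active periods also follows that paper. The study of optimizers who face learners goes back to Braverman et al. (2018) and Deng, Schneider and Sivan (2019).

Logarithmic regret is the classical benchmark of Lai and Robbins (1985). Our lower bound uses a change of measure in the spirit of their argument and of Fan and Glynn (2021). Ashutosh et al. (2020) find that a different kind of robustness, to unknown reward tails, also requires slightly superlogarithmic regret. Here the obstacle comes from incentives and arises only at particular policies. Switching algorithms after a failed test is a device of Bubeck and Slivkins (2012).

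Efficient trade with the seller held to her monopoly revenue is the consumer-optimal outcome of Bergemann, Brooks and Morris (2015), whose segmentation depends on the prior. Ali, Lewis and Vasserman (2023) show that partial disclosure can help excluded buyers without harming the others. The idea of enlarging a learner's menu with outcomes that the opponent can request comes from Arunachaleswaran, Collina and Schneider (2024). Our contract combines these ideas with a revenue cap that holds for all priors at once.

**Roadmap.** Section 2 states the model. Section 3 identifies the critical policies. Section 4 gives the algorithm and the main theorem, and Section 5 shows that its rents are optimal. Section 6 treats an unknown horizon, and Section 7 lists what remains open. The appendix contains the proofs.

## 2 Model

We use the model of Okumura (2025), with the maximal payment normalized to one.

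### 2.1 Repeated interaction and regret

The agent has a private type $\theta_i$, where $0<\theta_1<\dots<\theta_n<1$ and $n\ge2$. His action set $\mathcal A$ has $K\ge2$ elements. In each period $t\le T$ he picks an action $a_t$. The principal simultaneously picks a *mechanism*, which assigns each action an allocation $x_t(a)\in\{0,1\}$ and a payment $p_t(a)\in[0,1]$. The opt-out action $a_0$ is always assigned $(0,0)$. We fix one action $b\ne a_0$.

Write $u_i(x,p)=\theta_ix-p$. The agent sees only the outcome of $a_t$ and earns $u_i(x_t(a_t),p_t(a_t))$. The principal sees $a_t$ and earns $p_t(a_t)$. An *algorithm* $\mathcal L$ maps $(\theta_i,T)$ to a behavioral strategy, to which the agent is committed.

A *menu* $z$ lists an outcome $z_a=(x_a,p_a)\in[0,1]^2$ for each action, with $z_{a_0}=(0,0)$. We say that $a$ *offers* $z_a$. Let $v_i(z)=\max_a u_i(z_a)$. An action is *$\kappa$-optimal* for type $i$ in $z$ if its gap $\Delta_i(a)=v_i(z)-u_i(z_a)$ is at most $\kappa$.

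A *stationary policy* $\mu$ draws mechanisms i.i.d. Its menu consists of the mean outcomes, and every menu arises from some policy. With gaps computed in that menu, the cumulative regret is
$$
R_i^{\mathcal L}(T,\mu)=\mathbb E\sum_{t\le T}\Delta_i(a_t).
$$
An algorithm is *consistent* if $\sup_{i,\mu}R_i^{\mathcal L}(T,\mu)=o(T)$. It is *rate-optimal* if this supremum is $\widetilde O(\sqrt T)$.

The action and type sets are fixed throughout. Constants in $O(\cdot)$ may depend on them, and constants in $O_\mu(\cdot)$ may also depend on $\mu$.

### 2.2 Adaptive principals and rent protection

An adaptive principal knows $\mathcal L$ and $T$, holds a full-support prior $\pi$, and may use any behavioral strategy. Let $\bar x_{i,T}$, $\bar p_{i,T}$ and $\bar u_{i,T}$ be type $i$'s expected time-average allocation, payment and utility. Her revenue is $\mathrm{Rev}_T=\sum_i\pi_i\bar p_{i,T}$, and $V_T(\pi,\mathcal L)$ is its supremum over her strategies. The *error* of a response is $V_T-\mathrm{Rev}_T$. A sequence of responses is *asymptotically optimal* if its error tends to zero.

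Posting the price $\theta_k$ earns $r_k=\theta_k\sum_{i\ge k}\pi_i$, and the optimal static revenue is $\mathrm{Rev}^*(\pi)=\max_k r_k$. Let $k^*$ be the largest maximizer and put $p^*=\theta_{k^*}$.

**Definition 1** (Okumura). An algorithm satisfies *no dynamic rent extraction* if
$$
\liminf_T\bar u_{i,T}\ge(\theta_i-p^*)_+
$$
for all types, all full-support priors and all asymptotically optimal responses. It is *asymptotically individually rational* if $\liminf_T\bar u_{i,T}\ge0$ for all types and all sequences of principal strategies.

**Lemma 1** (Okumura 2025, Lemma 1 and Proposition 5). *Fix a full-support prior $\pi$.*

*(a) If $\mathcal L$ is consistent, then $\liminf_TV_T(\pi,\mathcal L)\ge\mathrm{Rev}^*(\pi)$.*

*(b) If $\mathcal L$ satisfies no dynamic rent extraction, then $\limsup_TV_T(\pi,\mathcal L)\le\mathrm{Rev}^*(\pi)$.*

**Remark 1.** Okumura also allows a zero valuation. That type can opt out in every period at no regret, which multiplies all revenues by the prior probability of a positive type. Theorem 2 therefore covers this case too, with criticality and the allocation limit referring to the positive types.

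## 3 Limits of logarithmic regret

We begin with a policy at which fast learning and protection conflict.

**Example 1.** The types are $1/4,1/2,3/4$ and the prior is $(1/2,1/6,1/3)$, so each of the three prices earns $1/4$. Action $b$ sells the good at $1/2$. A third action $c$ offers $(0,0)$.

If regret is logarithmic, the frequency of $b$ separates the lowest type from the highest within $O(\log T)$ periods. The principal can then change the terms only for agents who have avoided $b$. She lets $c$ offer $(\tau,\tau/4)$ and cuts the price at $b$ by $\tau/4$.

For small $\tau$, so short a history cannot rule out that the new terms were in force all along, and the algorithm must respond to them. Offered to everyone, the change would leave revenue unchanged. Withheld from the highest type, it raises revenue by about $\tau/12$ or more.

To generalize the example, fix a menu. Let $o_i=(X_i,Q_i)$ be the outcome with the highest payment among those optimal for type $i$, and let $o_0=(0,0)$.

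**Definition 2** (Critical policies). A menu is *tight* if $X_n=1$ and each type $i$ is indifferent between $o_i$ and $o_{i-1}$. It is *critical* if it is tight and there is an index $1<k<n$ such that $o_{k-1}\ne o_k$ and some action other than $a_0$ offers $o_{k-1}$. A stationary policy is critical if its menu is.

Tightness is equivalent to
$$
o_i=\sum_{k\le i}\lambda_k\,(1,\theta_k)\qquad\text{for all }i \tag{1}
$$
for some probability vector $\lambda$. In other words, the menu implements a random posted price.

Critical policies exist exactly when $K\ge3$ and $n\ge3$. The definition requires an interior index and two distinct actions other than $a_0$. Conversely, selling at $\theta_2$ through $b$ and offering $(0,0)$ elsewhere is then critical.

**Theorem 1** (Superlogarithmic regret at critical policies). *Let $\mathcal L$ satisfy no dynamic rent extraction. Suppose that, for some $\beta>0$, we have $R_i^{\mathcal L}(T,\nu)=O_\nu(T^{1-\beta})$ for all types $i$ and stationary policies $\nu$. Then at every critical policy $\mu$,*
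$$
\frac{\max_iR_i^{\mathcal L}(T,\mu)}{\log T}\longrightarrow\infty .
$$

The regret hypothesis holds for every rate-optimal algorithm. It also holds for every algorithm with logarithmic regret at all policies.

The proof follows Example 1. After $O(\log T)$ periods, the principal moves a little probability from the price $\theta_k$ to a lower price, but only for agents who have behaved like low types. Under the prior that makes all prices equally profitable, her revenue then violates Lemma 1(b).

## 4 A robust learning algorithm

We now show that critical policies are the only obstacle to logarithmic regret.

### 4.1 The exposure index

Suppose type $i$ accepts an average payment of at most $P_i$ and insists on an average utility of at least $U_i$. With $P_0=0$, define
$$
\lambda_k(P)=\frac{P_k-P_{k-1}}{\theta_k},\qquad \Lambda(P)=\sum_k\lambda_k(P),
$$
$$
d(P,U)=\max_i\Big(\sum_{k\le i}\lambda_k(P)(\theta_i-\theta_k)-U_i\Big)_+ .
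$$
As in the decomposition of mechanisms into posted prices (Myerson 1981), putting weight $\lambda_k(P)$ on the price $\theta_k$ generates the payments $P$. Thus $\Lambda$ is the total weight needed. The term $d$ measures how far $U$ falls below the rents that those prices leave. The *exposure index* is
$$
\Psi(P,U)=\Lambda(P)+d(P,U).
$$
The algorithm lets the types act freely once this index is at most slightly above one.

### 4.2 The guarded algorithm $\mathsf G(\mathcal B)$

The inputs are a base algorithm $\mathcal B$, a sequence $h_T$ with $h_T/\log T\to\infty$, and a nonnegative tolerance $\delta_T\to0$. Set
$$
\ell=\lceil\log T\rceil,\qquad m=\Big\lceil\min\big\{\sqrt{h_T\log T},\ \log^2T\big\}\Big\rceil,\qquad \rho_s=\sqrt{\frac{2\log T}{s}},
$$
$$
\kappa=\max\{\rho_m,(\log T)^{-1/8}\},\qquad \varepsilon=\sqrt\kappa,\qquad \eta=\sqrt{\varepsilon+\delta_T}.
$$
Then $\ell=o(m)$, $m=o(h_T)$, and $\kappa,\varepsilon,\eta\to0$. We describe the algorithm for large $T$, and let it run $\mathcal B$ at the finitely many other horizons. Ties are broken by a fixed order.

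**Phase 0: an optional contract.** The agent plays $b$ for $2\ell$ periods. The principal *requests contract $k$* if the allocations are $\ell$ zeros followed by $\ell$ ones and the last payment is $\theta_k$. If there is no request, Phase 1 begins.

After a request, types $i\ge k$ play $b$ once and types $i<k$ play $a_0$ once. The contract price is $\theta_k$ for the first group and $\eta$ for the second. The agent then plays $b$ until he is denied the good or charged more than his contract price. After that he opts out forever.

**Phase 1: adaptive pooling.** The agent samples each $a\ne a_0$ exactly $\ell$ times. The resulting averages form the *pilot menu*.

At any later point, let $s_a$ and $\hat z_a$ be the Phase-1 count and average outcome of $a$. The *radius* of $a$ is $\rho_{s_a}$, except that $a_0$ has radius zero and $\hat z_{a_0}=(0,0)$. Let $\mathcal Z$ be the set of menus in which each action's outcome is within its radius of $\hat z_a$ in the sup norm. Define
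$$
P_i=\max\{p'_a:\ z'\in\mathcal Z,\ a\text{ is }\kappa\text{-optimal in }z'\text{ for some type }j\le i\},
$$
$$
U_i=\min_{z'\in\mathcal Z}v_i(z').
$$
These numbers lie in $[0,1]$, and $P_i$ is nondecreasing in $i$.

The algorithm keeps a list of remaining types, initially all of them, and repeats three steps.

1. It dismisses each remaining type $i<n$ for whom every $a\ne a_0$ has negative utility in every menu of $\mathcal Z$. If the agent's own type is dismissed, he opts out forever.
2. If $\Psi(P,U)\le1+\varepsilon$, it freezes $(P,U)$ and moves to Phase 2.
3. If some $a\ne a_0$ with $s_a<m$ is $\kappa$-optimal in the pilot menu for all remaining types, it samples such an action. Otherwise it samples a least-sampled action other than $a_0$.

**Phase 2: learning under a cap and a floor.** The agent starts a fresh run of $\mathcal B(\theta_i,T)$. The run is *halted* after its $t$-th period if its total payment exceeds $tP_i+\kappa T$ or its total utility is below $tU_i-\kappa T$.

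If it is halted, he starts a fresh run of UCB (Auer, Cesa-Bianchi and Fischer 2002) under the same halting rule. This run tries each action once. It then maximizes average observed utility plus $2\rho_s$, where $s$ is the action's count in the run. If it too is halted, he opts out forever.

### 4.3 Regret and rent guarantees

Define the *efficient rent* of type $i$ by
$$
u_i^\dagger(\pi)=\theta_i-p^*\,\mathbf 1\{\theta_i\ge p^*\}.
$$
It equals the static rent for types who buy at $p^*$. For excluded types it is $\theta_i$ instead of zero. In Example 1 the static rents are $(0,0,0)$ and the efficient rents are $(1/4,1/2,0)$.

**Theorem 2** (Robust learning at logarithmic cost). *Let $\mathcal B$ be consistent, let $h_T/\log T\to\infty$, and let $\delta_T\to0$. The algorithm $\mathcal G=\mathsf G(\mathcal B)$ has the following properties.*

1. *For all large $T$, simultaneously for all types and stationary policies,*
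$$
R_i^{\mathcal G}(T,\mu)\le\Big(1+\frac{\log T}{\sqrt T}\Big)R_i^{\mathcal B}(T,\mu)+h_T .
$$
*If $\mu$ is not critical, the last term can be replaced by $O_\mu(\log T)$.*

2. *$\mathcal G$ is consistent and asymptotically individually rational, and it satisfies no dynamic rent extraction. For every full-support prior, $V_T(\pi,\mathcal G)\to\mathrm{Rev}^*(\pi)$.*

3. *For every full-support prior and every sequence of responses with error $O(\delta_T)$,*
$$
\bar x_{i,T}\to1\quad\text{and}\quad\bar u_{i,T}\to u_i^\dagger(\pi)\qquad\text{for all }i .
$$

We outline the argument. At a menu that is not tight, the index drops below one once the radii fall below a constant, which takes $O(\log T)$ samples. At a tight menu that is not critical, the lowest types are dismissed if necessary, and the rest share an optimal action. Sampling that action costs them nothing and lowers the index enough. At any menu, $m$ samples per action suffice. In Phase 2, the base algorithm is essentially halted only after it has incurred nearly linear regret, so the fallback adds little.

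Against an adaptive principal, all types who reach Phase 2 hold the same pair $(P,U)$. The stopping rule then caps her revenue at $\mathrm{Rev}^*(\pi)+O(\varepsilon)$ for every prior. She can approach the cap only by leaving the static rents. If $p^*$ excludes some type, contract $k^*$ earns her an extra amount of order $\eta$, which is much larger than both $\varepsilon$ and $\delta_T$.

**Corollary 1.** *Let $h_T/\log T\to\infty$, and let $R_T^*=\inf_{\mathcal L}\sup_{i,\mu}R_i^{\mathcal L}(T,\mu)$ be the minimax regret over all algorithms.*

*(a) Some algorithm satisfying parts 2 and 3 of Theorem 2 has worst-case regret at most $R_T^*+h_T$ for all large $T$.*

*(b) Some algorithm satisfying parts 2 and 3 has worst-case regret $O(\sqrt T)$, regret $O_\mu(\log T)$ at every noncritical policy, and regret $O_\mu(h_T)$ at every critical policy.*

*(c) No dynamic rent extraction is compatible with logarithmic regret at all stationary policies if and only if $K=2$ or $n=2$.*

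By Theorem 1, no rate-optimal algorithm satisfying no dynamic rent extraction has logarithmic regret on a larger set of policies than the algorithm in (b).

## 5 Optimality of the rents

The efficient rents are the best possible ex ante. At a generic prior they are also the best possible for each type separately.

**Theorem 3** (Maximal rents). *Let $\mathcal L$ be consistent. Fix a full-support prior and an asymptotically optimal sequence of responses. Then*
$$
\limsup_T\sum_i\pi_i\bar u_{i,T}\le\sum_i\pi_i\theta_i-\mathrm{Rev}^*(\pi)=\sum_i\pi_iu_i^\dagger(\pi).
$$
*If $\mathcal L$ also satisfies no dynamic rent extraction and the optimal posted price is unique, then $\limsup_T\bar u_{i,T}\le u_i^\dagger(\pi)$ for every $i$.*

The first bound holds because the principal can always earn the static revenue. For the second, the revenue ceilings at nearby priors determine what each type pays.

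Okumura's Theorem 3 says that, for such algorithms, the *worst* asymptotically optimal response leaves exactly the static rents. This is compatible with part 3 of Theorem 2. A principal whose error vanishes more slowly than $\eta$ may ignore the contract, and then part 2 applies. Fixing her tolerance before choosing the algorithm removes this possibility. For instance, $\delta_T=1/T$ covers all responses within $1/T$ of optimal, including exact best responses when they exist.

**Remark 2.** One can dispense with the tolerance by holding $\eta\in(0,\theta_1)$ fixed. This gives up the exact revenue cap and the type-by-type guarantee in part 2. Part 1 is unchanged, and *every* asymptotically optimal response satisfies
$$
\liminf_T\sum_i\pi_i\bar u_{i,T}\ge\sum_i\pi_iu_i^\dagger(\pi)-\eta .
$$

**Remark 3.** Part 3 uses two features of the model: the good is costless, and the algorithm is run on the true type. A high type who could misreport to his own algorithm would prefer the token price. Parts 1 and 2 do not need the contract.

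## 6 Extension: learning with an unknown horizon

Both G-SE and $\mathsf G(\mathcal B)$ use the horizon, and this cannot be avoided. Call an algorithm *horizon-free* if, for each type, its strategies are truncations of a single infinite-horizon strategy.

**Proposition 1.** *Let $\mathcal L$ be consistent and horizon-free. For every $\sigma>0$, some principal strategy gives $\liminf_T\bar p_{i,T}\ge\theta_i-\sigma$ for all $i$. In particular, $\mathcal L$ violates no dynamic rent extraction.*

The principal probes with test prices, as in Brown, Schneider and Vodrahalli (2023) and in Okumura's Theorem 1. Those results assume low regret against adaptive opponents. Here consistency suffices, because random payments make any finite probing history possible under a stationary policy. Salomon and Audibert (2011) show a related role of the horizon in the concentration of regret.

## 7 Conclusion

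Rent protection is compatible with logarithmic regret at exactly the noncritical policies, and with the minimax regret up to a nearly logarithmic term. The same construction delivers the largest rents that consistency permits.

We have not determined the best constant in front of $\log T$ at noncritical policies. Our rent guarantees are asymptotic, and their error bounds vanish slowly. We have also not treated Okumura's extension in which the agent must learn his own valuation.

# Appendix

Throughout, $T$ is large. Gaps are at most $2$, and each $u_i$ is $2$-Lipschitz in the sup norm.

## A Preliminaries

### A.1 Static menus

Fix a menu $z$. If $a$ is optimal for type $i$ and $a'$ is optimal for type $j>i$, adding the two optimality conditions gives $x_a\le x_{a'}$. Among the optimal outcomes of one type, the allocation increases strictly with the payment. Hence $o_i$ is well defined, it has the largest allocation among type $i$'s optimal outcomes, and $X_i$ is nondecreasing.

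With $\theta_0=0$, comparing adjacent types gives
$$
0\le\theta_{i-1}(X_i-X_{i-1})\le Q_i-Q_{i-1}\le\theta_i(X_i-X_{i-1}).
$$
Thus $\sum_{k\le i}\lambda_k(Q)\le X_i$, and
$$
\sum_{k\le i}\lambda_k(Q)(\theta_i-\theta_k)\le\theta_iX_i-Q_i=v_i(z).
$$
It follows that
$$
\Psi(Q,v(z))=\Lambda(Q)\le1,\quad\text{with equality if and only if }z\text{ is tight.}\tag{2}
$$
For a tight menu, (1) holds with $\lambda_k=X_k-X_{k-1}$.

Let $\gamma=\gamma(z)$ be the smallest positive number among $1$, $1-\Lambda(Q)$, the gaps $\Delta_i(a)$, and the differences $|p_a-p_{a'}|$. Let $M\ge1$ be a Lipschitz constant of the piecewise linear function $\Psi$ in the sup norm. It depends only on the type set.

### A.2 The revenue bounds (Lemma 1)

We recall Okumura's arguments for completeness.

(a) Sell at $p^*-\sigma$ through $b$, for a small $\sigma>0$, and offer $(0,0)$ elsewhere. Each type $i\ge k^*$ loses at least $\sigma$ per missed purchase, so he misses $o(T)$ purchases in expectation. Now let $\sigma\downarrow0$.

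(b) Suppose $\theta_1$ is the only optimal price at a full-support prior $q$. Along an asymptotically optimal sequence, $\bar p_{i,T}\le\theta_i-\bar u_{i,T}\le\theta_1+o(1)$. Hence $\limsup_TV_T(q,\mathcal L)\le\theta_1$.

For $0<\alpha<\theta_1/\mathrm{Rev}^*(\pi)$, let $q$ put weight $\alpha$ on $\pi$ and weight $1-\alpha$ on type $1$. Every price above $\theta_1$ earns less than $\theta_1$ at $q$, so the bound applies. Payments are nonnegative, so $\alpha V_T(\pi,\mathcal L)\le V_T(q,\mathcal L)$. Let $\alpha\uparrow\theta_1/\mathrm{Rev}^*(\pi)$. ∎

## B Critical policies (Theorem 1)

Let $\mu$ have a critical menu $z$, with index $k$ as in Definition 2 and weights $\lambda$ as in (1). Then $\lambda_k>0$. Suppose, for a contradiction, that $\max_iR_i^{\mathcal L}(T,\mu)\le C\log T$ along a sequence of horizons. We work along that sequence.

Let $\pi$ be the full-support prior with $\sum_{i\ge l}\pi_i=\theta_1/\theta_l$ for all $l$. Every random posted price supported on the types earns $\mathrm{Rev}^*(\pi)=\theta_1$. Let $j\ge1$ be the least index with $o_j=o_{k-1}$. Choose $\zeta\in(0,1)$ such that
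$$
g:=(1-\zeta)\pi_n(\theta_k-\theta_j)-\zeta>0 .
$$

**Step 1: separating the types.** Call an action *low* if $x_a\le X_{k-1}$. By Section A.1, every optimal action of a type $i<k$ is low. No optimal action of a type $i>k$ is low, since its allocation is at least $X_k>X_{k-1}$.

Put $N=2C/(\gamma\zeta)$ and $H=\lceil N\log T\rceil$. Let $F$ be the event that more than half of the first $H$ actions are low, and let $q_i$ be its probability for type $i$ under $\mu$. Each type plays at most $C\log T/\gamma$ suboptimal actions in expectation. Markov's inequality gives
$$
q_i\ge1-\zeta\quad(i<k),\qquad q_i\le\zeta\quad(i>k).\tag{3}
$$

**Step 2: perturbing the menu.** For $0<\tau<\lambda_k$, move weight $\tau$ from $\theta_k$ to $\theta_j$ in (1). The new outcomes are
$$
o_i^\tau=(X_i^\tau,Q_i^\tau)=\begin{cases}o_i,&i<j,\\ o_i+\tau(1,\theta_j),&j\le i<k,\\ o_i-\tau(0,\theta_k-\theta_j),&i\ge k.\end{cases}
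$$
Form a menu $z^\tau$ by replacing $o_i$ with $o_i^\tau$ at every action other than $a_0$ that offers $o_i$. This is well defined because outcomes from different index ranges are distinct. Every $o_i^\tau$ is offered in $z^\tau$. For $j\le i<k$, this is where criticality is used.

The outcome $o_i^\tau$ is optimal for type $i$ in $z^\tau$. He weakly prefers it to every $o_l^\tau$, because random posted prices are incentive compatible. He weakly prefers it to every unchanged action, because lowering the price has not reduced his utility.

We break ties by a standard discount (see Balcan et al. 2008, where it is credited to Nisan). Multiply all payments in $z^\tau$ by $1-\tau^2$. If an outcome $(x,p)$ of $z^\tau$ is optimal for type $i$ after the discount, then
$$
u_i(x,p)+\tau^2p\ge u_i(o_i^\tau)+\tau^2Q_i^\tau,
$$
and so $p\ge Q_i^\tau$. Thus every optimal action in the discounted menu pays at least $(1-\tau^2)Q_i^\tau$. Discounting $z$ in the same way gives the bound $(1-\tau^2)Q_i$.

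**Step 3: changing measure.** Fix $\alpha\in(0,1)$ with $N\log\frac1{1-\alpha}\le\beta/2$. As $z'$ ranges over all menus, the menus $(1-\alpha)z+\alpha z'$ form a relative neighborhood of $z$. Fix $\tau$, independently of $T$, so small that both discounted menus lie in this neighborhood and
$$
(1-\tau^2)(\theta_1+\tau g)>\theta_1.\tag{4}
$$
The discounted versions of $z^\tau$ and $z$ are then the menus of policies $\nu^1$ and $\nu^0$, each at least $(1-\alpha)\mu$ as a measure.

Let $\nu$ be either policy, and suppose the principal plays $\mu$ for $H$ periods and $\nu$ afterwards. The law of play is at most $(1-\alpha)^{-H}=O(T^{\beta/2})$ times its law under the stationary policy $\nu$. The expected number of actions that are suboptimal for $\nu$ is therefore $O_\nu(T^{1-\beta/2})=o(T)$.

**Step 4: computing revenue.** Let the principal play $\mu$ for $H$ periods, then $\nu^1$ if $F$ occurs and $\nu^0$ otherwise. On each branch, play coincides with one of the two processes in Step 3. Hence
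$$
\mathrm{Rev}_T\ge(1-\tau^2)\sum_i\pi_i\big[q_iQ_i^\tau+(1-q_i)Q_i\big]-o(1).
$$
We have $\sum_i\pi_iQ_i^\tau=\theta_1$. By (3) and $k<n$, the sum above equals
$$
\theta_1+\sum_i\pi_i(1-q_i)(Q_i-Q_i^\tau)\ \ge\ \theta_1+\tau\big[(1-\zeta)\pi_n(\theta_k-\theta_j)-\zeta\theta_j\big]\ \ge\ \theta_1+\tau g .
$$
By (4), $\limsup_TV_T(\pi,\mathcal L)>\mathrm{Rev}^*(\pi)$. This contradicts Lemma 1(b). ∎

## C Robust learning (Theorem 2)

### C.1 When pooling ends

**Lemma A.1.** *If every radius is at most $\kappa$, then $\Psi(P,U)\le1+O(\kappa)$. Consequently, Phase 1 lasts at most $Km$ periods against any principal.*

*Proof.* Put $c_0=a_0$. For each $i$, choose an action $c_i$ as follows. If $P_i=P_{i-1}$, take $c_i=c_{i-1}$. Otherwise take an action attaining $P_i$. In either case $|P_i-\hat p_{c_i}|\le\kappa$.

If $P_i>P_{i-1}$, then $c_i$ is $\kappa$-optimal for type $i$ himself in some menu of $\mathcal Z$. It is therefore $5\kappa$-optimal for him in $\hat z$. Comparing it with $c_{i-1}$ gives
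$$
P_i-P_{i-1}\le\theta_i(\hat x_{c_i}-\hat x_{c_{i-1}})+7\kappa .
$$
This inequality also holds when $P_i=P_{i-1}$. Dividing by $\theta_i$ and summing yields
$$
\sum_{k\le i}\lambda_k(P)\le\hat x_{c_i}+7n\kappa/\theta_1 .
$$
Hence $\Lambda(P)\le1+O(\kappa)$. Moreover,
$$
\sum_{k\le i}\lambda_k(P)(\theta_i-\theta_k)=\theta_i\sum_{k\le i}\lambda_k(P)-P_i\le u_i(\hat z_{c_i})+O(\kappa)\le U_i+O(\kappa),
$$
so $d(P,U)=O(\kappa)$.

Since $\rho_m\le\kappa=o(\varepsilon)$, Step 2 ends the phase once all counts equal $m$. Until then, Step 3 samples only actions with count below $m$. ∎

**Lemma A.2.** *Let $z$ be a noncritical menu, put $w=\gamma/(16M)$, and let $T$ be so large that $2\kappa<\gamma$ and $5M\kappa\le\varepsilon$. Suppose that, just after Step 1:*

- *$z\in\mathcal Z$ and every radius is at most $w$;*
- *every $a\ne a_0$ that is optimal in $z$ for all remaining types has $m$ samples.*

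*Then $\Psi(P,U)\le1+\varepsilon$.*

*Proof.* Write $v_i=v_i(z)$. Every menu of $\mathcal Z$ is within $2w$ of $z$. An action that is $\kappa$-optimal for a type in such a menu has gap at most $\kappa+8w<\gamma$ in $z$, so it is optimal for that type in $z$. Therefore
$$
Q_i\le P_i\le Q_i+2w,\qquad v_i-4w\le U_i\le v_i .
$$
If $z$ is not tight, (2) gives $\Psi(P,U)\le1-\gamma+4Mw<1$.

Now let $z$ be tight. Put $o=o_{n-1}$, and let $f\ge1$ be the least index with $o_f=o$. By monotonicity and tightness, $o$ is optimal for every type $i\ge f$, including type $n$.

*Types below $f$.* Suppose $f>1$. Then $1<f<n$ and $o_{f-1}\ne o_f$. Because $z$ is not critical, only $a_0$ offers $o_{f-1}$. Thus $o_i=(0,0)$ for all $i<f$, and no other action offers $(0,0)$.

An optimal action of such a type has zero payment and zero utility, so it must be $a_0$. Every other action gives him at most $-\gamma$ in $z$, and at most $-\gamma+4w<0$ throughout $\mathcal Z$. These types have therefore been dismissed, and $P_i=Q_i=U_i=v_i=0$ for them.

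*Types from $f$ on.* All remaining types find $o$ optimal, so every action offering $o$ has radius at most $\kappa$. Its outcome is within $2\kappa$ of $o$ throughout $\mathcal Z$. Hence $U_i\ge v_i-4\kappa$ for $i\ge f$.

Let $f\le i<n$. An action counted in $P_i$ is optimal in $z$ for some type $j\le i$. So it is $a_0$, or it offers $o$, or its payment in $z$ is at most $Q_i-\gamma$. It follows that $P_i\le Q_i+2\kappa$.

Finally, if $a$ is $\kappa$-optimal for type $n$ in $z'\in\mathcal Z$, then
$$
p'_a\le\theta_n-U_n+\kappa\le\theta_n-v_n+5\kappa=Q_n+5\kappa,
$$
where the equality uses $X_n=1$. Thus $(P,U)$ is within $5\kappa$ of $(Q,v)$, and (2) gives $\Psi(P,U)\le1+5M\kappa\le1+\varepsilon$. ∎

### C.2 Stationary regret (part 1)

Fix a type $i$ and a policy $\mu$ with menu $z$. We generate the observations from independent i.i.d. sequences, one for each action in each phase and each run.

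**Phase 0.** The first $2\ell$ periods cost at most $4\ell$. A request has probability at most $(1-x_b)^\ell x_b^\ell\le4^{-\ell}\le1/T$, so requests add at most $2$ to expected regret.

**Phase 1.** Let $\mathcal E$ be the event that, for all $a$ and $s\le T$, the average of the first $s$ Phase-1 observations of $a$ is within $\rho_s$ of $z_a$. Hoeffding's inequality and a union bound give $\Pr(\mathcal E^c)\le4KT^{-3}$. So $\mathcal E^c$ contributes $o(1)$ to regret.

On $\mathcal E$ we always have $z\in\mathcal Z$, and a dismissed type incurs no further regret. By Lemma A.1, the phase costs at most $2Km$.

Suppose now that $z$ is not critical and $T$ is as in Lemma A.2. Let $\mathcal E'$ be the event that the pilot menu is within $\kappa/4$ of $z$. Then
$$
\Pr(\mathcal E'^{\,c})\le4Ke^{-\ell\kappa^2/8}\le4Ke^{-(\log T)^{3/4}/8}.
$$
Since $m=O(\log^2T)$, the failure of $\mathcal E'$ adds $o(1)$ to the expected cost of Phase 1.

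On $\mathcal E'$, the gaps in the pilot menu are within $\kappa$ of the true gaps. Because $2\kappa<\gamma$, an action is $\kappa$-optimal for a type in the pilot menu exactly when it is optimal for him in $z$. The first clause of Step 3 therefore causes no regret.

Put $s_0=\lceil2\log T/w^2\rceil$. On $\mathcal E\cap\mathcal E'$, the second clause never samples an action that already has $s_0$ observations. If it did, every radius would be at most $w$ and the first clause would have failed. By Lemma A.2, Step 2 would then have ended the phase. So at a noncritical policy, Phase 1 costs at most
$$
2K(\ell+s_0)+o(1)=O(\gamma^{-2}\log T).
$$

**Phase 2.** Condition on a history that reaches Phase 2 with $z\in\mathcal Z$. Every action satisfies
$$
p_a\le P_i+\Delta_i(a)/\kappa,\qquad u_i(z_a)\ge U_i-\Delta_i(a).\tag{5}
$$
The first inequality follows from the definition of $P_i$ if $\Delta_i(a)\le\kappa$, and from $p_a\le1$ otherwise.

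Extend either run hypothetically to $T$ periods, ignoring the halting rule. Let $D$ be the sum of its gaps. The regret of the actual run is at most $D$.

By the Azuma–Hoeffding inequality, all partial sums of payments and utilities stay within $\kappa T/2$ of the corresponding sums of conditional means, except with probability $4Te^{-\kappa^2T/32}\le T^{-2}$. Together with (5), this gives
$$
\Pr(\text{the run is halted})\le\Pr(D>\kappa^2T/2)+T^{-2}.\tag{6}
$$
For the first run, $\mathbb ED=R:=R_i^{\mathcal B}(T,\mu)$. It is halted with probability at most $2R/(\kappa^2T)+T^{-2}$.

In the UCB run, all utility averages based on $s$ observations are within $2\rho_s$ of their means, except with probability $4KT^{-3}$. On that event, an action chosen after $s\ge1$ observations has gap at most $4\rho_s$. Summing and applying the Cauchy–Schwarz inequality gives
$$
D\le2K+8\sqrt{2KT\log T}\le\kappa^2T/2 .
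$$
By (6), this run is halted with probability $O(T^{-2})$. The expected regret after the first halt, including any final opt-out, is thus $O(\sqrt{T\log T})$.

Since $\kappa^{-2}\le(\log T)^{1/4}$, Phase 2 costs at most
$$
R+\Big(\frac{2R}{\kappa^2T}+T^{-2}\Big)O(\sqrt{T\log T})\le\Big(1+\frac{\log T}{\sqrt T}\Big)R+1 .
$$

**Total.** The additive terms sum to $O(m)=o(h_T)$ uniformly, and to $O_\mu(\log T)$ at a noncritical policy. This proves part 1. Because $m=O(\log^2T)$, it also proves that $\mathcal G$ is consistent. ∎

### C.3 Revenue and rents (parts 2 and 3)

Fix a principal strategy. Run one game for each type, using the same random draws for the principal in all of them. Game $i$ coincides with game $n$ until a contract is requested, type $i$ is dismissed, or Phase 1 ends. Type $n$ is never dismissed, so game $n$ defines the following common objects.

- If contract $k$ is requested, put $J=k$, $P_i=\theta_k\mathbf 1\{i\ge k\}$ and $U_i=(\theta_i-\theta_k)_+$. Let $\Gamma_iT$ be the number of contract periods in game $i$ in which the agent gets the good at no more than his contract price.
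- Otherwise put $J=0$, and let $(P,U)$ be the frozen pair. Let $\Gamma_iT$ be the total length of type $i$'s Phase-2 runs, which is zero if he was dismissed.

In both cases $\lambda_k:=\lambda_k(P)\ge0$, $\Psi(P,U)\le1+\varepsilon$ and $\Gamma_i\in[0,1]$.

**Accounting.** A run of length $t$ has total payment at most $tP_i+\kappa T+1$ and total utility at least $tU_i-\kappa T-2$. Apart from opt-outs, only $O(\log^2T)$ periods are not counted by $\Gamma_i$. Therefore
$$
\bar p_{i,T}\le\mathbb E\big[\Gamma_i(P_i+\eta\mathbf 1\{i<J\})\big]+O(\kappa),\tag{7}
$$
$$
\bar u_{i,T}\ge\mathbb E\big[\Gamma_i(U_i+(\theta_i-\eta)\mathbf 1\{i<J\})\big]-O(\kappa).\tag{8}
$$
Since $U_i\ge0$ and $\eta<\theta_1$, inequality (8) gives asymptotic individual rationality.

**Revenue.** Fix $\pi$ and write $r^*=\mathrm{Rev}^*(\pi)$. Define
$$
W=r^*(1+\varepsilon-\Lambda(P))+\sum_k\lambda_k(r^*-r_k)+\sum_i\pi_i(1-\Gamma_i)P_i,
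$$
$$
S=\sum_{i<J}\pi_i\Gamma_i,\qquad s^*=\sum_{i<k^*}\pi_i .
$$
Every term of $W$ is nonnegative, because $1+\varepsilon-\Lambda(P)\ge d(P,U)\ge0$. The identity $\sum_i\pi_iP_i=\sum_k\lambda_kr_k$ gives
$$
\sum_i\pi_i\Gamma_iP_i=(1+\varepsilon)r^*-W .
$$
Hence (7) yields
$$
\mathrm{Rev}_T\le r^*-\mathbb EW+\eta\,\mathbb ES+O(\varepsilon).\tag{9}
$$
On the other hand, the principal can request contract $k^*$, observe the agent's group, and sell at his contract price in every later period. Thus
$$
V_T(\pi,\mathcal G)\ge r^*+\eta s^*-O(\varepsilon).\tag{10}
$$
Together, (9) and (10) show that $V_T(\pi,\mathcal G)\to r^*$.

**Static rents.** Along an asymptotically optimal sequence, (9) forces $\mathbb EW\to0$. So, in probability,
$$
\Lambda(P)\to1,\qquad d(P,U)\to0,\qquad\lambda_k\to0\ \ (k>k^*),\qquad(1-\Gamma_i)P_i\to0 .
$$
In particular, $L:=\sum_{k\le k^*}\lambda_k\to1$ in probability.

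For $i\ge k^*$ we have $P_i\ge\theta_1L$, so $\Gamma_i\to1$ in probability. We also have $U_i\ge(\theta_i-p^*)L-d(P,U)$. By (8),
$$
\liminf_T\bar u_{i,T}\ge\theta_i-p^*\qquad(i\ge k^*).\tag{11}
$$
Individual rationality covers the types $i<k^*$. This proves part 2.

**Efficient rents.** Suppose the error is $O(\delta_T)$. Then (9) and (10) give
$$
\mathbb ES\ge s^*-O\big((\varepsilon+\delta_T)/\eta\big)=s^*-o(1).
$$
Assume first that $k^*>1$. Since $\lambda_J=1$ when $J\ge1$, we have $\Pr(J>k^*)\to0$. On $\{J<k^*\}$ we have $S\le s^*-\pi_{k^*-1}$. On $\{J=k^*\}$ we have $S=s^*-\sum_{i<k^*}\pi_i(1-\Gamma_i)$.

It follows that $\Pr(J=k^*)\to1$ and that $\Gamma_i\to1$ in probability for each $i<k^*$. By (8), $\liminf_T\bar u_{i,T}\ge\theta_i$ for these types.

With (11), this gives $\liminf_T\bar u_{i,T}\ge u_i^\dagger(\pi)$ for all $i$. If $k^*=1$, the same conclusion follows from (11) alone. Finally,
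$$
\sum_i\pi_i\big(\bar u_{i,T}-u_i^\dagger(\pi)\big)+\sum_i\pi_i\theta_i(1-\bar x_{i,T})=r^*-\mathrm{Rev}_T\to0 .
$$
Each summand on the left has a nonnegative limit inferior, so each tends to zero. This proves part 3. ∎

### C.4 A fixed token price (Remark 2)

Section C.2 and inequalities (7) and (8) hold for any $\eta\in(0,\theta_1)$. Put
$$
r^\eta=\max_k\Big(r_k+\eta\sum_{i<k}\pi_i\Big)\in[r^*,r^*+\eta],\qquad Y=\sum_i\pi_i\Gamma_iP_i+\eta S .
$$
On every path $Y\le r^\eta+\varepsilon$, and the best contract earns $r^\eta-o(1)$. By (7), $Y\to r^\eta$ in probability along any asymptotically optimal sequence.

Let $Y'$ be the $\pi$-weighted sum of the expressions inside the expectation in (8).

On $\{J\ge1\}$ we have $Y\le r^\eta-\eta\sum_i\pi_i(1-\Gamma_i)$ and $Y'=\sum_i\pi_i\Gamma_i\theta_i-Y$. On this event, $Y'$ therefore equals $\sum_i\pi_i\theta_i-r^\eta$ up to an error that vanishes in probability.

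On $\{J=0\}$ we have $Y=(1+\varepsilon)r^*-W$. If $k^*>1$, then $r^\eta>r^*$, so this event has vanishing probability. If $k^*=1$, then $W\mathbf 1\{J=0\}\to0$ in probability. The argument for (11) then gives $Y'\ge\sum_i\pi_i\theta_i-r^*$ on this event, up to a vanishing error.

Taking expectations proves the remark. ∎

### C.5 Choosing the base algorithm (Corollary 1)

For rewards in a bounded interval, the MOSS algorithm of Audibert and Bubeck (2009) has worst-case regret $O(\sqrt{KT})$ and regret $O(\log T)$ on each fixed instance. Taking it as $\mathcal B$ proves (b). It also shows that $R_T^*=O(\sqrt T)$.

For (a), choose $\mathcal B$ with worst-case regret at most $R_T^*+1$ at each horizon. Apply Theorem 2 with $h_T/2$ in place of $h_T$. The multiplicative factor adds only $O(\log T)=o(h_T)$.

For (c), there are no critical policies if $K=2$ or $n=2$, so (b) applies. Otherwise a critical policy exists, and Theorem 1 applies. ∎

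## D Maximal rents (Theorem 3)

We have $\bar u_{i,T}\le\theta_i-\bar p_{i,T}$. Lemma 1(a) gives $\liminf_T\mathrm{Rev}_T\ge\mathrm{Rev}^*(\pi)$, and the first claim follows.

For the second, let $y$ be a limit point of the payment vectors $(\bar p_{i,T})_i$, and put $y_i^*=p^*\mathbf 1\{i\ge k^*\}$. The price $p^*$ remains optimal at all priors $q$ near $\pi$. The principal's strategies are feasible whatever her prior, so Lemma 1(b) gives
$$
q\cdot y\le\mathrm{Rev}^*(q)=q\cdot y^*
$$
for all such $q$. By Lemma 1(a), equality holds at $q=\pi$.

The linear function $q\mapsto q\cdot(y-y^*)$ thus has a local maximum of zero at an interior point of the simplex. It must vanish on the whole simplex, so $y=y^*$. Hence $\limsup_T\bar u_{i,T}\le\theta_i-y_i^*=u_i^\dagger(\pi)$. ∎

## E Unknown horizon (Proposition 1)

We may assume $\sigma<\theta_1$. For $q\in(0,1)$, let $\nu_q$ be the policy that allocates the good at $b$ and charges $1$ with probability $q$ and $0$ otherwise. It assigns $(0,0)$ to all other actions.

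Suppose the principal uses a fixed finite sequence of such policies and then uses $\nu_q$ forever. The law of play is at most a constant, independent of $T$, times its law under $\nu_q$. If $q$ is not a type, consistency therefore implies that type $i$'s frequency of $b$ converges in mean to $\mathbf 1\{\theta_i>q\}$.

The principal runs $n-1$ blocks, using $q_k=(\theta_k+\theta_{k+1})/2$ in block $k$. She concludes that the valuation exceeds $q_k$ if $b$ is played in most periods of that block. The agent's strategy does not depend on $T$, so she can fix the block lengths one after another to make each conclusion wrong with probability at most $\sigma/(2n)$ for every type. Her resulting estimate $\hat\theta$ is correct with probability at least $1-\sigma/2$.

She then uses $\nu_q$ forever, with a preassigned $q\in(\hat\theta-\sigma/2,\hat\theta)$ that is not a type. On $\{\hat\theta=\theta_i\}$, play coincides with play under the nonadaptive strategy that always continues with the price assigned to $\theta_i$. Under that strategy, type $i$ misses $o(T)$ purchases in expectation. Therefore
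$$
\liminf_T\bar p_{i,T}\ge(1-\sigma/2)(\theta_i-\sigma/2)\ge\theta_i-\sigma .
$$
As $\sigma$ is arbitrary, $\liminf_TV_T(\pi,\mathcal L)\ge\sum_i\pi_i\theta_i>\mathrm{Rev}^*(\pi)$ for every full-support prior. By Lemma 1(b), $\mathcal L$ violates no dynamic rent extraction. ∎
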